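# THE COST OF MINIMAXITY IN ESTIMATING A NORMAL MEAN VECTOR WITH UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

An estimator of a $p$-variate normal mean ($p\ge3$) which is minimax under squared error loss for completely unknown covariance must give up part of the risk saving that the James–Stein estimator achieves when the covariance matrix is spherical. If the covariance matrix is estimated with $n$ degrees of freedom and $p$ is fixed, the estimators of Gleser (1986) give up a fraction at least of order $1/n$. It is shown that the least possible fraction is $\exp\{-(1+o(1))nA_p\}$ as $n\to\infty$, uniformly in $p$, where $A_p$ is explicit. This rate is attained by a closed-form estimator which equals the James–Stein estimator unless one sample principal component is too large. For fixed $p$ the second term of the exponent is also found. No estimator having a nonpositive unbiased estimate of risk difference attains that term.

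*Key words and phrases.* James–Stein estimator, large deviations, seed function, unbiased risk estimation, Wishart distribution.

## 1. Introduction

Let $X$ be a normal vector of dimension $p\ge3$ with unknown mean $\mu$ and unknown positive definite covariance matrix $\Sigma$. Let $W$ be an independent Wishart matrix with parameter $\Sigma$ and $n\ge1$ degrees of freedom, so that $W$ may be singular. The risk $R(\delta;\mu,\Sigma)$ of an estimator $\delta(X,W)$ is the expectation of

$$(\delta-\mu)'Q(\delta-\mu)/\operatorname{tr}(Q\Sigma),$$

with $Q$ known and positive definite. After a linear change of coordinates $Q=I$, and this is assumed throughout. The estimator $\delta_0=X$ is minimax with constant risk. Hence $\delta$ is minimax if and only if its *saving*

$$\Delta(\delta;\mu,\Sigma)=\operatorname{tr}(\Sigma)\,[R(\delta_0;\mu,\Sigma)-R(\delta;\mu,\Sigma)]$$

is nonnegative for all $\mu$ and $\Sigma$.

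If $\Sigma=\sigma^2I$, a large saving is available from the estimator of James and Stein (1961),

$$\delta_J=X-t_J,\qquad t_J=\frac{cS}{|X|^2}X,\qquad S=\operatorname{tr}W,\qquad c=\frac{p-2}{np+2},$$

for which $\Delta(\delta_J;\mu,\sigma^2I)=E|t_J|^2$. For other $\Sigma$ this kind of shrinkage can be harmful. When $\Sigma$ is known, the corresponding rule $[1-(p-2)\operatorname{tr}(\Sigma)/(p|X|^2)]X$ is minimax exactly when $\lambda_{\max}(\Sigma)/\operatorname{tr}\Sigma$ is at most

$$\theta_*=\frac{p+2}{4p};$$

see Bock (1975) and Brown (1975).

Minimax estimators for completely unknown $\Sigma$ were developed by Berger et al. (1977), Gleser (1979) and Berger and Haff (1983). All of them move $X$ in the direction $W^{-1}X$. For $n>p+1$, Gleser (1986) showed how a "seed" function generates an estimator together with an unbiased estimate of its risk difference, and proved minimaxity by making that estimate nonpositive. Among later papers allowing $p>n$, Chételat and Wells (2012) treat the invariant loss $Q=\Sigma^{-1}$. Wang et al. (2014) treat known $Q$, but their guarantees are asymptotic and assume bounds on the eigenvalues of $\Sigma$.

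The present paper asks how much of the James–Stein saving can be kept by an exactly minimax estimator, and how much can be kept by Gleser's method. Define the *cost* of a minimax estimator by

$$\varepsilon(\delta)=\sup_{\mu,\sigma}\left[1-\frac{\Delta(\delta;\mu,\sigma^2I)}{\Delta(\delta_J;\mu,\sigma^2I)}\right].$$

Call $\delta$ *certified* if some statistic $M(X,W)\le0$ satisfies $EM=-\Delta(\delta;\mu,\Sigma)$ for all $\mu,\Sigma$. Let $\varepsilon_{n,p}$ be the infimum of the cost over all minimax estimators, and $\varepsilon^U_{n,p}$ the infimum over certified estimators. The idea of optimizing on a submodel subject to a bound on the maximum risk is that of Hodges and Lehmann (1952) and Bickel (1984). Here the bound is the minimax risk itself.

The answers involve the constants

$$A_p=\frac12\log\frac4{p+2}+\frac{p-1}2\log\frac{4(p-1)}{3p-2},\qquad B_p=\frac{p-2}4\sqrt{\frac p{p-1}}.$$

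The first is the least Kullback–Leibler divergence of $N(0,\Gamma)$ from $N(0,I)$ subject to $\lambda_{\max}(\Gamma)/\operatorname{tr}\Gamma\ge\theta_*$. It is positive, and $A_p/p\to\frac12\log\frac43$.

In Section 2 a class of certified estimators is constructed, and in Section 3 a lower bound is proved for all minimax estimators. Together they give, for all $n\ge1$ and $p\ge3$ and an absolute constant $C$,

$$-nA_p-B_p\sqrt{n\log n}-Cp\sqrt n\ \le\ \log\varepsilon_{n,p}\ \le\ \log\varepsilon^U_{n,p}\ \le\ -nA_p+\frac p2\log n+6p. \tag{1.1}$$

Thus the least cost is never zero, and it is $(3/4)^{(1+o(1))np/2}$ when $n$ and $p$ tend to infinity in any manner. By contrast, the estimators in Theorem 2 of Gleser (1986) have cost bounded away from zero when $p/n$ tends to a limit in $(0,1)$; see Corollary 2.

In Sections 4 and 5 it is shown that, for fixed $p$ and $n\to\infty$,

$$\log\varepsilon^U_{n,p}=-nA_p+O(\log n),\qquad \log\varepsilon_{n,p}=-nA_p-(B_p+o(1))\sqrt{n\log n}. \tag{1.2}$$

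Requiring a nonpositive unbiased estimate therefore preserves the leading exponent, but multiplies the least cost by a factor larger than any power of $n$.

## 2. Localizing the James–Stein seed

Write $W=YY'$, where the columns $Y_1,\dots,Y_n$ of $Y$ are independent $N(0,\Sigma)$. Put

$$u=x/|x|,\qquad V=W/S,\qquad\theta=\lambda_{\max}(V),$$

and let $e$ be a unit eigenvector of $V$ for $\theta$. Let $D$ be the symmetric matrix of operators $D_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial w_{ij}$, and let $\|\cdot\|$ be the Frobenius norm.

Gleser's identity is needed in a form valid for singular $W$. Call a vector function $h(x,W)$ a *seed* if $h(x,YY')$ is locally Lipschitz in $(x,Y)$ for $x\ne0$, and if $|x||h|$, $|x|\|\partial_Yh\|$ and $|x|^2\|\partial_xh\|$ are bounded by a polynomial in $Y$. Define

$$t[h]=\sum_{j=1}^n\nabla_{Y_j}(Y_j'h). \tag{2.1}$$

This is unchanged when $Y$ is multiplied on the right by an orthogonal matrix, and so is a function of $(x,W)$. Stein's (1981) identity, applied to each $Y_j$, gives $E_W\,t[h]=\Sigma^{-1}E_W[Wh]$. Applied next to $X$, it gives $E[t[h]'(X-\mu)]=E\operatorname{div}_x(Wh)$. The singularity at $x=0$ is harmless because $p\ge3$. Consequently, for $\delta=X-t[h]$,

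$$M=|t[h]|^2-2\operatorname{div}_x(Wh)\quad\text{satisfies}\quad EM=-\Delta(\delta;\mu,\Sigma). \tag{2.2}$$

For $n>p+1$ this is Theorem 1 of Gleser (1986), with the seed rescaled. For a scalar function $\chi(W)$, (2.1) yields the product rule

$$t[\chi h]=\chi\,t[h]+2(D\chi)Wh. \tag{2.3}$$

Direct differentiation shows that

$$\sum_j\nabla_{Y_j}(S\,Y_j'x)=nSx+2Wx,\qquad\sum_j\nabla_{Y_j}(Y_j'Wx)=Sx+(n+1)Wx.$$

Hence, for $n\ge2$, one has $t_J=t[h_J]$ with

$$h_J=c\,\frac{(n+1)SI-2W}{(n+2)(n-1)}\,\frac{x}{|x|^2}.$$

Put $k(y)=y(n+1-2y)/[(n+2)(n-1)]$. Then $Wh_J=cS^2k(V)x/|x|^2$, and the estimate (2.2) for $\delta_J$ is

$$M_J=\frac{cS^2}{|x|^2}\,\big[c-2\operatorname{tr}k(V)+4u'k(V)u\big]. \tag{2.4}$$

Now let $n\ge6$, $0<\theta_0<\frac12$ and $q=1-2\theta_0$. Use the seed $\zeta^3h_J$, where

$$\zeta=\min\{1,(1-2\theta)_+/q\}.$$

Since $D\theta=(ee'-\theta I)/S$ almost surely, (2.3) shows that the resulting estimator is

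$$\delta=\begin{cases}\delta_J,&\theta\le\theta_0,\\[4pt] X-\dfrac{cS\zeta^2}{|X|^2}\Big[\zeta I+\dfrac{12}q(\theta I-ee')k(V)\Big]X,&\theta_0<\theta<\frac12,\\[8pt] X,&\theta\ge\frac12.\end{cases} \tag{2.5}$$

**THEOREM 1.** *If $n\ge6$ and*

$$(n+1)\,c\,(q+12\theta_0^2/n)^2\le2q^3, \tag{2.6}$$

*then the estimator (2.5) is certified, and hence minimax. Its cost is at most $2P_{\Sigma=I}(\theta>\theta_0)$.*

**PROOF.** Since $V$ has rank at most $n$, one has $1/n\le\operatorname{tr}V^2\le\theta$. The function $k$ increases on $[0,1]$, and $n+1-2/n=(n+2)(n-1)/n$. It follows that

$$0\le k(V)\le k(\theta)I\le(\theta/n)I,\qquad\operatorname{tr}k(V)\le1/n.$$

For $\theta\le\frac12$ it also follows that

$$\operatorname{tr}k(V)-2u'k(V)u\ \ge\ \frac{(1-2\theta)(n+1-2\theta)}{(n+2)(n-1)}\ \ge\ \frac{1-2\theta}{n+1}.$$

The bracketed matrix in (2.5) is symmetric, with eigenvalues between $-3/(qn)$ and $(1-2\theta+12\theta^2/n)/q$. For $n\ge6$ the latter decreases in $\theta$ on $[0,\frac12]$, ending at $3/(qn)$. So the operator norm of the bracket is at most $(q+12\theta_0^2/n)/q$. In all three ranges of $\theta$, (2.2) and (2.6) now give

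$$M\le\frac{cS^2\zeta^4}{|x|^2}\left[\frac{c(q+12\theta_0^2/n)^2}{q^2}-\frac{2q}{n+1}\right]\le0.$$

Next let $\Sigma=\sigma^2I$. Then $X$, $S$ and $V$ are independent, and the law of $V$ is rotation invariant. The saving lost is $E[M-M_J]\le E[-M_J;\theta>\theta_0]$. In the last expectation $u'k(V)u$ may be replaced by $\operatorname{tr}k(V)/p$. Since

$$2(1-2/p)\operatorname{tr}k(V)-c\le c\,(1+4/(np))\le2c,$$

the saving lost is at most $2E|t_J|^2\,P(\theta>\theta_0)$. □

For example, $\theta_0=\frac16$ satisfies (2.6) for every $n\ge7$ and every $p$.

To bound the probability in Theorem 1, define

$$\Gamma_y=\operatorname{diag}\Big(py,\frac{p(1-y)}{p-1},\dots,\frac{p(1-y)}{p-1}\Big),\qquad K(y)=-\tfrac12\log\det\Gamma_y .$$

Then $K$ is convex, $K(\theta_*)=A_p$ and $\|\Gamma_{\theta_*}-I\|=B_p$. Also $K'(y)=(py-1)/[2y(1-y)]$, which lies in $[0,p]$ for $1/p\le y\le\frac12$. The log likelihood ratio of $\Sigma=\Gamma_y$ to $\Sigma=I$, based on $W$, is

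$$\ell_y=nK(y)+\tfrac12\operatorname{tr}[(I-\Gamma_y^{-1})W]. \tag{2.7}$$

If $y\ge1/p$, the trace is nonnegative whenever $V_{11}\ge y$. Hence

$$P_{\Sigma=I}(V_{11}\ge y)\le e^{-nK(y)}. \tag{2.8}$$

**COROLLARY 1.** *For all $n\ge1$ and $p\ge3$, $\ \log\varepsilon^U_{n,p}\le-nA_p+\frac p2\log n+6p$.*

**PROOF.** If $\theta_*-4/n<1/p$, then $nA_p\le4p$, and it suffices to use $\delta_0$, whose cost is 1.

Otherwise $n>16$. Take $\theta_0=\theta_*-3/n$ and put $q_*=1-2\theta_*$. Then $q=q_*+6/n$ and $(n+1)c\le2q_*(1+1/n)$. Since $\theta_0\le5/12$,

$$q_*(1+1/n)+2(q+12\theta_0^2/n)\le3q.$$

So (2.6) follows from the inequality of arithmetic and geometric means.

The unit sphere has an $n^{-1/2}$-net with at most $(3\sqrt n)^p$ points, and one of these points $v$ satisfies $v'Vv\ge\theta-1/n$. By (2.8),

$$P_{\Sigma=I}(\theta>\theta_0)\le(3\sqrt n)^pe^{-nK(\theta_*-4/n)}\le(3\sqrt n)^pe^{-nA_p+4p}.$$

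Theorem 1 completes the proof. □

## 3. A lower bound for all minimax estimators

Let $\delta=X-t$ be any minimax estimator. No smoothness or equivariance is assumed. Minimaxity implies $E|t|^2\le4\operatorname{tr}\Sigma$ for all $\mu$ and $\Sigma$, so the prior averages below exist. In this section $C$ denotes absolute constants.

The first step shows that small cost forces $t$ to be close to $t_J$. It uses a differential inequality, in the manner of Hodges and Lehmann (1951).

**LEMMA 1.** *Let $\varepsilon>\varepsilon(\delta)$ and $L>1$. There exist $s>Lv>0$ such that*

$$E|t-t_J|^2\le\varepsilon\,E|t_J|^2$$

*when $X\sim N(0,sI)$ and, independently, $W$ is Wishart with parameter $vI$.*

**PROOF.** For $s>v$, take $\Sigma=vI$ and $\mu\sim N(0,(s-v)I)$. Then $(X,W)$ has the stated law, and the average saving is

$$\bar\Delta(\delta)=E[2(v/s)\,t'X-|t|^2].$$

In particular, $\bar\Delta(\delta_J)=E|t_J|^2=cnp\,v^2/s\le pv^2/s$. Since $\bar\Delta(\delta)\ge0$, the Cauchy–Schwarz inequality gives $E|t|^2\le4pv^2/s$.

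Put $F=(t-t_J)'X/|X|^2$ and $\psi(s,v)=(s/v)EF$. Because $E|X|^{-2}=1/[(p-2)s]$, the function $\psi$ is bounded on $\{s>v>0\}$. The laws of $(X,W)$ form an exponential family in $(s,v)$, so differentiation under the integral is permitted. It gives

$$\frac vsE[F|X|^2]=\frac{v^2}s\,[(p-2)\psi+2s\psi_s],\qquad E[FS]=\frac{v^2}s\,[(np+2)\psi+2v\psi_v].$$

As $c(np+2)=p-2$, it follows that

$$\varepsilon(\delta)E|t_J|^2\ \ge\ \bar\Delta(\delta_J)-\bar\Delta(\delta)=E|t-t_J|^2-\frac{4v^2}s\,(s\psi_s-cv\psi_v).$$

The last factor is the derivative of $\psi$ along the curve $(s,v)=(Le^y,e^{-cy})$, $y>0$. Since $\psi$ is bounded, the infimum of this derivative is at most zero. □

The lemma already limits the earlier estimators.

**COROLLARY 2.** *Let $n\ge p$, and let $\delta=X-t$ be minimax. Suppose that, wherever $t\ne0$, the sine of the angle between $t$ and $W^{-1}X$ is at most $\beta$. Then*

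$$\sqrt{\varepsilon(\delta)}\ \ge\ \sqrt{\frac{p-1}{n+1}}-\beta .$$

**PROOF.** Let $\varphi$ be the angle between $X$ and $W^{-1}X$. Then $|t-t_J|\ge|t_J|(\sin\varphi-\beta)$. Under the law in Lemma 1, $\varphi$ is independent of $|t_J|$. Rotating $X$ to the first axis and partitioning $W$ gives $\tan^2\varphi=|W_{22}^{-1}W_{21}|^2$. This is distributed as a ratio $\chi^2_{p-1}/\chi^2_{n-p+2}$ of independent variables, so $E\sin^2\varphi=(p-1)/(n+1)$. Apply Minkowski's inequality and Lemma 1. □

For estimators that move $X$ along $W^{-1}X$, one may take $\beta=0$. For those in Theorem 2 of Gleser (1986), equations (3.4) and (3.7) of that paper allow $\beta=2/(n-p+1)$.

The general bound uses a distribution of $X$ concentrated near one axis. Let $0<\beta\le1$ and $\eta=\beta/16$. Let $m$ be the density of

$$\sqrt p\,(U,0,\dots,0)'+\sqrt\eta\,Z,$$

where $Z\sim N(0,I)$ and $U$ is independent with density $2\sin^2(\pi y)$ on $[1,2]$. Put $g=-\nabla\log m$.

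**LEMMA 2.** *The density $m$ is at most $\eta^{-p/2}e^{4p}$ times the $N(0,I)$ density. If $X\sim m$ and $1/p\le y\le\frac12$, then*

$$E|X|^{-2}\le\frac2p,\qquad E\,\frac{\beta-(1-u_1^2)}{|X|^2}\ge\frac\beta{16p},\qquad E|\Gamma_yg|^2\le\frac{Cp}\beta .$$

**PROOF.** The ratio of the $N(\xi,\eta I)$ and $N(0,I)$ densities is at most $\eta^{-p/2}\exp\{|\xi|^2/(2-2\eta)\}$, and here $|\xi|^2\le4p$.

Given $U$, the variable $X_1^2/\eta$ is $\chi^2_{1+2N}$, with $N$ Poisson of mean $\lambda=pU^2/(2\eta)$. Thus, conditionally on $U$,

$$E|X|^{-2}=\frac1\eta E\frac1{p-2+2N}\le\frac1{\eta\lambda}\le\frac2p,$$

$$E\frac{1-u_1^2}{|X|^2}=\frac{p-1}\eta E\frac1{(p+2N)(p-2+2N)}\le\frac p{\eta\lambda^2}\le\frac\beta{4pU^2}.$$

Jensen's inequality gives $E|X|^{-2}\ge1/(2pU^2)$, and the first two inequalities follow.

Finally, $Eg_i^2=1/\eta$ for $i\ge2$. Also $Eg_1^2\le C/p$, because $U$ has finite Fisher information and convolution does not increase it. The first diagonal entry of $\Gamma_y$ is at most $p$ and the others are at most 1, which proves the third inequality. □

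Fix $\varepsilon>\varepsilon(\delta)$, apply Lemma 1 with $L=p/\eta$, and rescale by setting

$$\tilde t(x,W)=\frac{\sqrt s}v\,t(\sqrt s\,x,vW),\qquad d=\tilde t-t_J .$$

This rescaling leaves $t_J$ unchanged. Write $E_\Gamma$ for expectation when $X\sim m$ and $W$ is independently Wishart with parameter $\Gamma$. By Lemmas 1 and 2,

$$E_I|d|^2\le\eta^{-p/2}e^{4p}\,p\,\varepsilon. \tag{3.1}$$

If $\Gamma<pI$, then $s\eta I-v\Gamma$ is positive definite. So for $\Sigma=v\Gamma$ there is a prior for $\mu$ under which $X/\sqrt s$ has density $m$. For this prior $E[X-\mu\mid X]=v\Gamma g(X/\sqrt s)/\sqrt s$. The average of $(s/v^2)\Delta(\delta;\mu,v\Gamma)$ is therefore

$$E_\Gamma[2\tilde t'\Gamma g-|\tilde t|^2]\ \ge\ 0. \tag{3.2}$$

The proof below takes $\Gamma$ so that $t_J$ violates (3.2), and then changes measure. It is related to the constrained risk inequality of Brown and Low (1996), but truncates the likelihood ratio as in the Chernoff–Stein lemma of hypothesis testing.

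**THEOREM 2.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $p\ge3$,*

$$\log\varepsilon_{n,p}\ge-nA_p-B_p\sqrt{n\log n}-Cp\sqrt n.$$

**PROOF.** Take $\beta=1/(12\sqrt n)$, $y=\theta_*+\beta\le\frac12$ and $\Gamma=\Gamma_y$. Put $F=t_J-\Gamma g$. Then (3.2) says that $E_\Gamma|F+d|^2\le E_\Gamma|\Gamma g|^2$.

On the other hand, $E_\Gamma S=np$, $E_\Gamma S^2\ge np(np+2)$ and $u'\Gamma u\ge pyu_1^2$. Integration by parts and Lemma 2 give

$$\begin{aligned}E_\Gamma|F|^2-E_\Gamma|\Gamma g|^2&=E_\Gamma\,\frac{c^2S^2-2cS(p-2u'\Gamma u)}{|X|^2}\\&\ge4cnp^2\,E\,\frac{yu_1^2-\theta_*}{|X|^2}\ \ge\ \frac{cnp\beta}4\ \ge\ \frac{p\beta}{20}.\end{aligned}$$

For any event $\mathcal A$, one has $|F+d|^2\ge(|F|^2-2|F||d|)1_{\mathcal A}$. Hence

$$p\beta/20\le E_\Gamma[|F|^2;\mathcal A^c]+2E_\Gamma[|F||d|;\mathcal A]. \tag{3.3}$$

Under $\Gamma$, (2.7) and $\operatorname{tr}\Gamma=p$ show that

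$$\ell_y-nK(y)=\tfrac12\sum_{i\le p}\sum_{j\le n}(\Gamma_{ii}-1)(Z_{ij}^2-1),$$

with independent standard normal $Z_{ij}$. For $|a|<\frac12$, $\log Ee^{a(Z_{ij}^2-1)}\le a^2/(1-2|a|)$. Chernoff's bound, as in Laurent and Massart (2000), then shows that for $r>0$ the event

$$\mathcal A=\{\ell_y\le\ell^*\},\qquad\ell^*=nK(y)+\|\Gamma-I\|\sqrt{nr}+pr,$$

has $P_\Gamma(\mathcal A^c)\le e^{-r}$.

By Lemma 2, $E_X|F|^2\le Cp\,[(S/np)^2+1/\beta]$. Moreover $E_\Gamma(S/np)^4\le105$, since $S/np$ is a weighted average of $\chi^2_1$ variables. Thus

$$E_\Gamma|F|^2\le Cp/\beta,\qquad E_\Gamma[|F|^2;\mathcal A^c]\le Cp\,(e^{-r/2}+e^{-r}/\beta).$$

Take $r=\log n+C_1$, with the absolute constant $C_1$ so large that the last bound is at most $p\beta/40$. Then

$$\ell^*\le nA_p+B_p\sqrt{n\log n}+Cp\sqrt n .$$

Since $E_\Gamma[|d|^2;\mathcal A]\le e^{\ell^*}E_I|d|^2$, it follows from (3.1), (3.3) and the Cauchy–Schwarz inequality that

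$$\beta^3\le C\eta^{-p/2}e^{4p+\ell^*}\varepsilon .$$

Take logarithms and let $\varepsilon\downarrow\varepsilon(\delta)$. □

Theorem 2 and Corollary 1 establish (1.1).

## 4. A lower bound for certified estimators

From now on $p$ is fixed, $n$ is large, and constants may depend on $p$. With $\alpha=(p-2)/p$, (2.4) becomes

$$M_J=\frac{4\alpha S^2}{n^2|x|^2}\,[u'Vu-\theta_*+O(1/n)], \tag{4.1}$$

uniformly in $(x,W)$. Minimaxity constrains only averages over whole Wishart distributions. The inequality $M\le0$ can also be averaged against a weight $w(W)\ge0$ concentrated on a very small set where (4.1) is positive. The next lemma does this without assuming that the estimator comes from a seed.

**LEMMA 3.** *Let $\delta$ be certified, let $n>p+3$, and define $d$ as in Section 3. For every smooth, compactly supported $w(W)\ge0$,*

$$E_I[wM_J]\le2\,(E_I|d|^2)^{1/2}\left\{2\,(E|g|^2\,E_Iw^2)^{1/2}+(E_I|wt_J|^2)^{1/2}\right\}.$$

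**PROOF.** Put $\tilde M(x,W)=(s/v^2)M(\sqrt s\,x,vW)$ and

$$F=\tilde M-M_J-|\tilde t|^2+|t_J|^2\ \le\ -M_J-2d't_J .$$

Apply the computation leading to (3.2) to both $\delta$ and $\delta_J$. By unbiasedness, $E_\Gamma[F+2d'\Gamma g]=0$ for all $\Gamma$ near $I$. Both $|F|$ and $|d||g|$ are integrable for these $\Gamma$; note that $E|M|=\Delta\le\operatorname{tr}\Sigma$. With $\Gamma^{-1}=I+2\Xi$, the identity reads

$$E_I\Big[e^{-\operatorname{tr}(\Xi W)}\{F+2d'(I+2\Xi)^{-1}g\}\Big]=0. \tag{4.2}$$

The left side is holomorphic on the tube of complex symmetric $\Xi$ with small real part. Hence (4.2) holds for all purely imaginary symmetric $\Xi$.

By Fourier inversion on the real symmetric matrices, write $w(W)=\int e^{-i\operatorname{tr}(\Xi W)}\hat w(\Xi)\,d\Xi$, and define

$$\Psi(W)=\int(I+2i\Xi)^{-1}e^{-i\operatorname{tr}(\Xi W)}\hat w(\Xi)\,d\Xi .$$

This matrix is real, bounded and smooth, with bounded derivatives, and $\Psi-2D\Psi=wI$. Integrating (4.2) against $\hat w$ gives $E_I[wF+2d'\Psi g]=0$. Therefore

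$$E_I[wM_J]\le2E_I[d'(\Psi g-wt_J)]. \tag{4.3}$$

Fix $x$ and put $\psi=\Psi g(x)$, so that $\psi-2D\psi=wg$. Since $D$ is symmetric, $2\psi'D\psi=\sum_{i,j}D_{ij}(\psi_i\psi_j)$. The Wishart density, extended by zero, is continuously differentiable when $n>p+3$. Integration by parts thus gives

$$E_W[w\,\psi'g]=E_W|\psi|^2+\tfrac12E_W\big[\psi'\{(n-p-1)W^{-1}-I\}\psi\big]\ \ge\ \tfrac12E_W|\psi|^2 .$$

It follows that $E_W|\psi|^2\le4|g|^2E_Ww^2$. Now apply the Cauchy–Schwarz inequality in (4.3). □

**THEOREM 3.** *For fixed $p\ge3$, $\ \log\varepsilon^U_{n,p}=-nA_p+O(\log n)$ as $n\to\infty$.*

**PROOF.** The upper bound is Corollary 1. For the lower bound take $\beta=C_2/n$ and $y=\theta_*+2\beta$. Choose a smooth $w$ with $0\le w\le1$, equal to 1 where $\|W/n-\Gamma_y\|\le1/n$ and to 0 where $\|W/n-\Gamma_y\|\ge2/n$.

If $C_2$ is large enough, the bracket in (4.1) is at least $\beta-(1-u_1^2)$ on the support of $w$. Lemma 2 then gives $E_I[wM_J]\ge\beta E_Iw/C$. It also shows that the expression in braces in Lemma 3 is at most $C(E_Iw/\beta)^{1/2}$. Thus

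$$E_I|d|^2\ge\beta^3E_Iw/C,$$

and (3.1) gives $\varepsilon(\delta)\ge n^{-C}E_Iw$.

When $\Sigma=I$, the density of $T=W/n$ is proportional to

$$(\det T)^{-(p+1)/2}\exp\{-\tfrac n2(\operatorname{tr}T-p-\log\det T)\}.$$

The integral of this function is finite for $n\ge p$ and decreases in $n$. On the ball $\|T-\Gamma_y\|\le1/n$ the function is at least $e^{-nA_p}/C$. Hence $E_Iw\ge n^{-C}e^{-nA_p}$. □

## 5. A class of estimators attaining the lower bound

To reach the bound of Theorem 2, the James–Stein estimator must be retained on part of the region where $M_J>0$. The resulting loss is repaid on a neighboring region by shrinking toward the line spanned by $e$. Shrinkage toward a line goes back to Lindley (1962).

Fix $0<\gamma<\frac1{10}$. Constants may now depend on $p$ and $\gamma$, and all error terms are uniform in $x$, $W$ and $\Sigma$. Put

$$\rho=\sqrt{\frac{\log n}n},\qquad\Lambda=-\tfrac12\log\det(pV),\qquad z=\frac{\Lambda-A_p}{B_p\rho},\qquad\vartheta=u'Vu .$$

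Here $\Lambda$ is a form of Mauchly's (1940) sphericity statistic. Let $\Gamma(u)$ be the rotation of $\Gamma_{\theta_*}$ with leading eigenvector $u$. Hadamard's inequality and the inequality of means give, for every unit vector $u$,

$$\Lambda\ge K(\vartheta)\ge A_p+K'(\theta_*)(\vartheta-\theta_*). \tag{5.1}$$

By the cases of equality, $\Lambda\le A_p$ and $\vartheta\ge\theta_*$ together force $pV=\Gamma(u)$. On the set $\{z\le2\}$, $V$ stays in a fixed compact set of positive definite matrices. Hence, on that set,

$$\vartheta\le\theta\le\theta_*+O(\rho),\qquad\text{and}\qquad\vartheta\ge\theta_*-o(1)\ \text{ implies }\ pV=\Gamma(u)+o(1). \tag{5.2}$$

Choose three smooth functions with values in $[0,1]$, not depending on $n$:

- $a(z)$ is nonincreasing, and equals $1$ for $z\le1-7\gamma$, $\frac12$ on $[1-6\gamma,1]$, and $0$ for $z\ge2$.
- $b(z)$ has support in $(1-6\gamma,1)$ and equals 1 on a neighborhood of $[1-5\gamma,1-4\gamma]$.
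- $\omega(V)$ equals 1 near $\{\Gamma(u)/p:|u|=1\}$, and has compact support in the set where the largest eigenvalue is simple.

With $r=1-(e'u)^2$ and a constant $\kappa>0$, define the seed

$$h=a(z)^2h_J+\kappa\,b(z)\,\omega(V)\,\frac{S^2}{n^2}\,W^{-1}\phi,\qquad\phi=(r+\rho)^{\gamma-1}\frac{(I-ee')x}{|x|^2}, \tag{5.3}$$

where $h=0$ for singular $W$. For the corresponding $t$ and $M$, write

$$\tau=n|x|\,t/S,\qquad G=-n^2|x|^2M/S^2 .$$

First suppose that $z\le2$ and $z\notin(1-6\gamma,1)$. Only the first term of (5.3) contributes, and (2.3) gives $\tau=a\,[\alpha au+O(1/(n\rho))]$. Since $1/(n\rho)=o(\rho)$, the calculation behind (4.1) yields

$$G=\alpha a^2\,[4(\theta_*-\vartheta)+\alpha(1-a^2)+o(\rho)]. \tag{5.4}$$

By (5.2), this is nonnegative for $1\le z\le2$ and large $n$. For $z>2$, $G=0$.

Next suppose that $1-6\gamma\le z\le1$, so that $a=\frac12$. The divergence of the first term of (5.3) contributes at least $\alpha^2/4-o(1)$ to $G$. For the second term,

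$$\begin{aligned}|x|^2\operatorname{div}_x\phi&=(r+\rho)^{\gamma-1}\left[p-1-2r-2(1-\gamma)\frac{r(1-r)}{r+\rho}\right]\\&\ge2\gamma(1-r)(r+\rho)^{\gamma-1}\ \ge\ 2\gamma\,[(r+\rho)^{\gamma-1}-1].\end{aligned}$$

By (2.1), any smooth seed satisfies $|t[h]-nh|\le CS\max_{i,j}|D_{ij}h|$. Applied to the second term, this gives

$$\tau=\tfrac14\alpha u+\kappa b\omega V^{-1}|x|\phi+O(n^{-1}\rho^{-3/2}).$$

The remainder tends to zero, and $|x|^2|\phi|^2\le2(r+\rho)^{\gamma-1}$. Hence

$$|\tau|^2\le\alpha^2/8+o(1)+C\kappa^2b\omega(r+\rho)^{\gamma-1}.$$

Combining these bounds, for a sufficiently small fixed $\kappa$ and all large $n$,

$$\begin{aligned}G&\ge\alpha^2/8-o(1)-4\kappa\gamma+(4\gamma-C\kappa)\,\kappa b\omega(r+\rho)^{\gamma-1}\\&\ge\gamma\kappa\,b\omega\,(r+\rho)^{\gamma-1}.\end{aligned} \tag{5.5}$$

It follows from (5.2), (5.4) and (5.5) that $G\ge-C\rho$ everywhere, and that

$$G<0\quad\text{only if}\quad z\le1-6\gamma\ \text{ and }\ \vartheta\ge\theta_*-o(\rho). \tag{5.6}$$

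**THEOREM 4.** *Fix $p\ge3$ and $0<\gamma<\frac1{10}$, and choose $\kappa$ as in (5.5). For all sufficiently large $n$, the estimator generated by (5.3) is minimax, and its cost is at most*

$$n^C\exp\{-nA_p-(1-7\gamma)B_p\sqrt{n\log n}\}.$$

*Consequently, $\log\varepsilon_{n,p}=-nA_p-(B_p+o(1))\sqrt{n\log n}$ as $n\to\infty$ with $p$ fixed.*

**PROOF.** Fix $x\ne0$ and $\Sigma$, and let $f$ be the Wishart density. By (2.2), minimaxity follows if $\int S^2Gf\,dW\ge0$. Put $\Gamma=\Gamma(u)$ and $H=\Gamma(\Gamma-I)$. By Fubini's theorem it is enough to show that the integral is nonnegative along each line parallel to $H$. Only lines containing a point $W_1$ with $G<0$ need be considered.

Parametrize such a line by

$$W(y)=W_1+(y-y_1)\,\frac{2\rho\operatorname{tr}W_1}{pB_p}\,H,\qquad y_1=\frac{K'(\theta_*)\,[\vartheta(W_1)-\theta_*]}{B_p\rho},$$

and put $z_0=z(W_1)-y_1$. By (5.1) and (5.6),

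$$-o(1)\le y_1\le1-6\gamma,\qquad0\le z_0\le1-6\gamma+o(1).$$

By (5.2), $pV=\Gamma+o(1)$ for $|y|\le2$, and $S$ is constant there up to a factor $1+o(1)$. Direct calculation gives

$$\operatorname{tr}[(I-\Gamma^{-1})H]=\operatorname{tr}[(\Gamma^{-1}H)^2]=\frac2pK'(\theta_*)\,(u'Hu-\theta_*\operatorname{tr}H)=B_p^2 .$$

Therefore, for $|y|\le2$,

$$\vartheta=\theta_*+\frac{B_p\rho}{K'(\theta_*)}\,(y+o(1)),\qquad z=z_0+y+o(1), \tag{5.7}$$

$$\frac{d^2}{dy^2}\log f=-(2+o(1))\log n. \tag{5.8}$$

Equation (5.8) is uniform over all positive definite $\Sigma$, because $\Sigma$ enters $\log f$ only through a term affine in $W$.

Along the line $\vartheta$ is a ratio of affine functions, and so is monotone where $W$ is positive definite. By (5.2), (5.6) and (5.7), the set $\mathcal N$ on which $G<0$ is therefore contained in

$$[-o(1),\ 1-6\gamma-z_0+o(1)].$$

On this set $G\ge-C\rho$. Consider the intervals

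$$\mathcal I_-=[-2\gamma,-\gamma],\qquad\mathcal I_+=[1-5\gamma-z_0,\ 1-4\gamma-z_0],$$

which lie to the left and right of $\mathcal N$. On $\mathcal I_-$, (5.4) and (5.7) give $G\ge\rho/C$. On $\mathcal I_+$ one has $b=\omega=1$. The two largest eigenvalues of $V$ are separated there, so $r\le C(\theta-\vartheta)=O(\rho)$, and (5.5) gives $G\ge\rho^{\gamma-1}/C$.

Suppose first that $(\log f)'\le0$ at $y=-2\gamma$. By (5.8), $f$ is nonincreasing on $[-2\gamma,1]$, and $(\log f)'\le-\gamma\log n$ on $[-\gamma,1]$. Thus

$$\sup_{\mathcal N}f\le n^{-\gamma^2/2}\inf_{\mathcal I_-}f .$$

For large $n$, the integral over $\mathcal I_-$ outweighs that over $\mathcal N$.

Suppose instead that $(\log f)'>0$ at $y=-2\gamma$. Then $(\log f)'\ge-(2+o(1))(y+2\gamma)\log n$ on $[-2\gamma,1]$, and so

$$\inf_{\mathcal I_+}f\ge n^{-(1-2\gamma)^2-o(1)}\sup_{\mathcal N}f .$$

The integral over $\mathcal I_+$ then exceeds the absolute value of that over $\mathcal N$ by a factor of at least

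$$C^{-1}\rho^{\gamma-2}\,n^{-(1-2\gamma)^2-o(1)}=n^{1-\gamma/2-(1-2\gamma)^2-o(1)},$$

which tends to infinity. In both cases the required size of $n$ depends only on $p$ and $\gamma$. This proves minimaxity.

For the cost, note that $M=M_J$ when $z<1-7\gamma$, and that $M-M_J\le C|t_J|^2$ everywhere. When $\Sigma=\sigma^2I$, $V$ is independent of $(X,S)$. So the cost is at most $CP_{\Sigma=I}(z\ge1-7\gamma)$.

On the bounded set of positive definite matrices of trace one, $V$ has density proportional to $e^{-(n-p-1)\Lambda}$. The normalizing integral is at least $n^{-C}$, as is seen from a ball of radius $1/n$ about $I/p$. Hence

$$P_{\Sigma=I}(z\ge1-7\gamma)\le n^C\exp\{-n[A_p+(1-7\gamma)B_p\rho]\},$$

which gives the stated bound. Since $\gamma$ is arbitrary, the last assertion follows from Theorem 2. □

Theorems 3 and 4 establish (1.2). For large $n$, the estimators of Theorem 4 come from a seed and are minimax, although by Theorem 3 no unbiased estimate of their risk difference is nonpositive. They serve to locate the limit of possible improvement, while (2.5) is the simpler choice for use. The second-order results have been proved only for fixed $p$. When $n$ is fixed and $p\to\infty$, the bounds (1.1) remain valid but do not determine the exact exponent.
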